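# Small Deviations of Low-Degree Functions of Arbitrary Independent Random Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f$ be a function of independent random variables that is a sum of integrable terms, each involving at most $d$ of the variables. We study the probability that $f$ reaches its mean, with no assumption on the distributions, on higher moments, or on the signs of the terms. This probability can be arbitrarily small. We prove that it is at least $c^d$, for an absolute constant $c>0$, once at most $d$ suitably chosen variables are fixed. If the variables are generated in order and at most $d$ of them may be set along the way, a probability of $e^{-d-o(d)}$ can be guaranteed. In this second statement both the number $d$ and the base $e$ are best possible. As an application we extend Feige's inequality, with slack $d+1$, from sums to functions of degree $d$. We also show that in every graph with nonnegative weights a fraction of all $k$-cuts, bounded below independently of $k$, have at least the average weight, and that the worst-case fraction tends to $1/e$ as $k\to\infty$.

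**Keywords:** probability of small deviation, low-degree function, Feige's inequality, maximum $k$-cut.

**MSC subject classification:** 60E15, 60C05, 05C15.

## 1 Introduction

Let $X=(X_1,\dots,X_n)$ have independent coordinates with values in arbitrary measurable spaces. A real function $f(X)$ has *degree at most $d$* if it is a finite sum of integrable functions, each depending on at most $d$ coordinates. Throughout, $d\ge1$. We are interested in lower bounds for

$$\text{Prob}\{f(X)\ge \mathsf E[f]\}. \tag{1.1}$$

He, Zhang and Zhang [11] used the fourth moment to treat two problems of this kind. The first concerns sums of variables that are bounded on one side. There the distributions are almost arbitrary, but the function is linear. The second concerns the weight of a random cut in a graph. There the function is quadratic, but the variables are fair signs.

No bound on (1.1) can cover all distributions: for a product of $d$ Bernoulli variables with mean $p$, the probability is $p^d$. In this example the difficulty disappears if we control $d$ of the variables. We show that this is so for every function of degree $d$.

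### 1.1 Our results

Our bounds hold for the smaller event

$$A_f=\Big\{x:\ f(x)\ge \mathsf E[f]+\tfrac14\,\mathsf E\big|f-\mathsf E[f]\big|\Big\}.$$

In Section 2 we prove that, for every $f$ of degree at most $d$, there are a set $S$ of at most $d$ coordinates and values $x_S$ such that

$$\text{Prob}\{X\in A_f\mid X_S=x_S\}\ \ge\ \frac1{128\cdot1620^d}. \tag{1.2}$$

This is Theorem 2.3. The bound depends neither on $n$ nor on the distributions, and $f$ may have infinite variance.

In Section 3 we find the exact exponential rate when the controlled coordinates may be chosen sequentially. A *rule with $d$ interventions* produces $Z_1,\dots,Z_n$ in order. At step $i$ it knows $Z_1,\dots,Z_{i-1}$ and its own earlier decisions, and it may toss coins. Without seeing $X_i$, it either accepts $Z_i=X_i$ or intervenes and chooses $Z_i$ itself. It may intervene at most $d$ times. Theorem 3.4 states that, for every $f$ of degree at most $d$, some such rule achieves

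$$\text{Prob}\{Z\in A_f\}\ \ge\ \exp\big(-d-C\sqrt d\,\log(d+1)\big), \tag{1.3}$$

where $C$ is an absolute constant. In particular, $X$ lies within Hamming distance $d$ of $A_f$ with at least this probability. Theorem 3.5 shows that no bound better than $\exp(-d+O(d^{1/3}))$ is possible, and that $d-1$ interventions give no positive bound at all. We do not determine the best base in (1.2), which lies between $e$ and $1620$.

Section 4 contains applications. If averaging out any one variable never raises $f$ by more than $1$, then

$$\text{Prob}\{f<\mathsf E[f]+d+1\}\ge e^{-d-o(d)}.$$

This is an inequality of Feige's type for functions of degree $d$, which need not be monotone. We also obtain a criterion, independent of the alphabet size, for a subset of a finite product space to support a $d$-wise independent distribution.

Finally we take up the question, raised in [11], of how many cuts of a weighted graph are at least as heavy as the average one. Let $\gamma_k$ be the infimum of this fraction for $k$-cuts, over all graphs with nonnegative weights. A single edge already has kurtosis of order $k$, so a direct use of the fourth moment cannot give more than order $1/k$. Theorem 4.5 states that

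$$\gamma_k>10^{-9}\ \text{ for all }k\ge2,\qquad\text{and}\qquad\lim_{k\to\infty}\gamma_k=\frac1e. \tag{1.4}$$

The limit uses the recent solution of Feige's conjecture, quoted below.

### 1.2 Related Literature

Feige [8] proved that a sum $S$ of independent nonnegative variables with means at most $1$ satisfies $\text{Prob}\{S<\mathsf E[S]+1\}\ge1/13$. The constant was raised to $1/8$ in [11]. After further improvements, Fu *et al.* [10] and Nie and Wei [16] proved the conjectured sharp bound

$$\text{Prob}\{S<\mathsf E[S]+1\}\ge 1/e, \tag{1.5}$$

and Ling [15] proved the more general conjecture of Samuels. All of these results concern degree one.

For polynomials in fair signs, fourth moment bounds on (1.1) appear in Alon, Gutin and Krivelevich [1], in [11], and in Veraar [19]. Hypercontractivity gives $e^{-2d}/4$ for fair signs, and a bound of the form $(c\lambda)^d$ when every value of every variable has probability at least $\lambda$; see O'Donnell [17, Chapters 9 and 10]. Austrin and Håstad [2] used bounds of the latter type to construct $d$-wise independent distributions. The point of (1.2) and (1.3) is that $\lambda$ does not appear.

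The idea that small restrictions are the only obstacle to hypercontractive behavior underlies the work of Keevash, Lifshitz, Long and Minzer [13] on global functions. Their inequalities concern second and higher moments, whereas we need to locate the mass of $|f|$. For this we use Bourgain's $L^1$ square function inequality [6] (see also [18]), with a truncation modeled on the duality between $H^1$ and BMO.

The intervention model goes back to Lichtenstein, Linial and Saks [14], who studied it for bits. Our proof of (1.3) uses a variant of the Hellinger process [12], which we control by an interpolation argument of Schwarz–Pick type. Extremal problems for polynomials and holomorphic functions were applied to low-degree functions on the cube by Eskenazis and Ivanisvili [7].

Bhattacharya, Diaconis and Mukherjee [4] proved Poisson and normal limit theorems for the number of monochromatic edges in an arbitrary unweighted graph, as the number of colors grows. The appendix adapts their moment comparison to arbitrary nonnegative weights.

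## 2 Fixing Variables in Advance: Square Function Approach

Let $\mathsf E_i$ denote averaging over the $i$-th variable, and let $\mathsf E_K=\prod_{i\in K}\mathsf E_i$. An integrable function $g$ has the Hoeffding decomposition

$$g=\sum_{S\subseteq[n]}g_S,\qquad g_S=\prod_{i\in S}(I-\mathsf E_i)\prod_{i\notin S}\mathsf E_i\,g .$$

The component $g_S$ depends only on $X_S$, and $\mathsf E_ig_S=0$ for $i\in S$. If $f$ has degree at most $d$, then $f_S=0$ for $|S|>d$. For bounded $g$ we have $\mathsf E[f_Sg]=\mathsf E[f_Sg_S]$.

A polynomial $u$ of degree at most $d$ in fair signs satisfies $\mathsf E[u^4]\le9^d\,\mathsf E[u^2]^2$, by Bonami's inequality [5]. Hölder's inequality, as in the fourth moment method of Berger [3], then gives

$$\mathsf E[u^2]^{1/2}\le3^d\,\mathsf E|u|. \tag{2.1}$$

The first lemma is Bourgain's inequality [6]. We include a proof to fix the constant.

**Lemma 2.1.** *If $f$ has degree at most $d$, then $\mathsf E\big[(\sum_Sf_S^2)^{1/2}\big]\le18^d\,\mathsf E|f|$.*

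*Proof.* Let $X'$ be an independent copy of $X$, and put

$$h_S=\sum_{K\subseteq S}(-1)^{|K|}f_S(X_{S\setminus K},X'_K).$$

Then $\mathsf E[h_S\mid X]=f_S$. Exchanging $X_i$ and $X_i'$ changes the sign of $h_S$ if $i\in S$, and leaves it unchanged otherwise. Jensen's inequality and (2.1), applied to random exchanges, give

$$\mathsf E\Big[\Big(\sum_Sf_S^2\Big)^{1/2}\Big]\le\mathsf E\Big[\Big(\sum_Sh_S^2\Big)^{1/2}\Big]\le3^d\,\mathsf E\Big|\sum_Sh_S\Big|.$$

We have $\sum_Sh_S=P(1,-1)$, where

$$P(a,b)=\sum_S\sum_{K\subseteq S}a^{|S\setminus K|}b^{|K|}f_S(X_{S\setminus K},X'_K).$$

Suppose $a,b\ge0$ and $a+b\le1$. Independently for each $i$, let $Y_i$ be $X_i$ with probability $a$, $X_i'$ with probability $b$, and a fresh copy otherwise. Then $P(a,b)=\mathsf E[f(Y)\mid X,X']$, so $\mathsf E|P(a,b)|\le\mathsf E|f|$.

Let $\sigma$ be the sign of $P(1,-1)$. The polynomial $t\mapsto\mathsf E[\sigma P(\frac{1+t}4,\frac{1-t}2)]$ has degree at most $d$ and is bounded in absolute value by $\mathsf E|f|$ on $[-1,1]$. By the extremal property of the Chebyshev polynomial $T_d$, its value at $t=3$ is at most $T_d(3)\,\mathsf E|f|\le6^d\,\mathsf E|f|$. That value is $\mathsf E|P(1,-1)|$. □

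**Lemma 2.2.** *Let $\mathcal F$ be a family of sets of at most $d$ coordinates that is closed under taking subsets, and let $\delta>0$. Let $g$ be an indicator function with $\mathsf E[g\mid X_S]\le\delta$ almost surely for every $S\in\mathcal F$. Then every $f$ of degree at most $d$ satisfies*

$$\sum_{S\in\mathcal F}\mathsf E|f_Sg_S|\le\big(8\cdot1620^d\,\delta\big)^{1/2}\,\mathsf E|f|.$$

*Proof.* For $J\in\mathcal F$ let

$$D_Jg=\sum_{S\supseteq J}g_S=\sum_{K\subseteq J}(-1)^{|K|}\mathsf E_Kg.$$

The components $g_S$ with $S\supseteq J$ are orthogonal conditionally on $X_J$, since any two of these sets differ outside $J$. Also $\mathsf E[(\mathsf E_Kg)^2\mid X_J]\le\mathsf E[g\mid X_{J\setminus K}]\le\delta$. Therefore

$$\sum_{S\supseteq J}\mathsf E[g_S^2\mid X_J]=\mathsf E[(D_Jg)^2\mid X_J]\le4^{|J|}\delta.$$

Put $B=\sum_{S\in\mathcal F}g_S^2$. For $T\in\mathcal F$, we group the sets $S$ according to $J=S\cap T$ and obtain

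$$\mathsf E[B\mid X_T]\le\sum_{J\subseteq T}4^{|J|}\delta\le5^d\delta.$$

So the event $\{B\le2\cdot5^d\delta\}$ has conditional probability at least $1/2$ given $X_T$. Since $f_Tg_T$ depends only on $X_T$, the Cauchy–Schwarz inequality yields

$$\sum_{T\in\mathcal F}\mathsf E|f_Tg_T|\le2\,\mathsf E\Big[\mathbf 1_{\{B\le2\cdot5^d\delta\}}\sum_{T\in\mathcal F}|f_Tg_T|\Big]\le2(2\cdot5^d\delta)^{1/2}\,\mathsf E\Big[\Big(\sum_Tf_T^2\Big)^{1/2}\Big].$$

Now apply Lemma 2.1 and note that $5\cdot18^2=1620$. □

This leads to our first main result.

**Theorem 2.3.** *Let $X_1,\dots,X_n$ be independent and let $f$ have degree at most $d$. There is a set $S$ with $|S|\le d$ such that, with positive probability,*

$$\text{Prob}\{X\in A_f\mid X_S\}>\frac1{128\cdot1620^d}.$$

*Proof.* The claim is trivial for constant $f$, so assume $\mathsf E[f]=0$ and $\mathsf E|f|=1$. The positive part of $f$ has mean $1/2$. Hence $g=\mathbf 1_{A_f}$ satisfies

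$$\mathsf E[fg]=\tfrac12-\mathsf E\big[f\,\mathbf 1_{\{0<f<1/4\}}\big]>\tfrac14. \tag{2.2}$$

If the theorem failed, Lemma 2.2 would apply to all sets of size at most $d$, with $\delta=1/(128\cdot1620^d)$. It would give $\mathsf E[fg]=\sum_S\mathsf E[f_Sg_S]\le1/4$, a contradiction. □

## 3 The Sharp Rate for Sequential Interventions

Our rule will imitate the probability measure with density proportional to $|f|$. The next lemma limits how far that measure can drift from the law of $X$ as the coordinates are revealed. It is the only place in this section's lower bound where the degree is used.

**Lemma 3.1.** *Let $0<r<1$, and let $z_i=z_i(X_1,\dots,X_i)$ satisfy $-1\le z_i\le1/r$ and $\mathsf E_iz_i=0$. Put*

$$G=\prod_{i=1}^n\frac{1+z_i}{1+r^2z_i}.$$

*Then $\mathsf E[|f|\,G]\le r^{-d}\,\mathsf E|f|$ for every $f$ of degree at most $d$.*

*Proof.* We may assume that each variable takes finitely many values. Indeed, conditioning on a product of finite partitions preserves all the hypotheses. Along suitable refining partitions, $f$ converges in $L^1$ and $G$ converges boundedly almost surely.

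Call $F_w(x)=\sum_{j\ge0}w^jF^{(j)}(x)$ *admissible* if it is holomorphic in $w$ near the closed unit disc and each $F^{(j)}$ is real and of degree at most $j$. Admissibility is preserved by sums, and by multiplication by scalar functions that are holomorphic near the closed disc and have real Taylor coefficients. We claim that

$$\mathsf E[|F_r|\,G]\le\max_{|w|=1}\mathsf E|F_w| \tag{3.1}$$

for every admissible $F$ and every $G$ as in the statement. The lemma is the case $F_w=w^df$.

We use induction on $n$. For $n=0$, (3.1) is the maximum principle. For $n\ge1$, let $\mu$ be the law of $X_1$, and let $F^x$ be the restriction of $F$ to $X_1=x$. Each $F^x$ is admissible. So is $(F^x-F^y)/w$, because taking the difference of two restrictions lowers the degree by one.

Fix $\varepsilon>0$. On the unit circle, $\mathsf E|F^x_w|$ is continuous and invariant under conjugation. Approximating $\log(\mathsf E|F_w^x|+\varepsilon/2)$ by a cosine polynomial, we obtain a function $W_x$, the exponential of a real polynomial, with

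$$\mathsf E|F^x_w|\le|W_x(w)|\le\mathsf E|F^x_w|+\varepsilon\qquad(|w|=1).$$

Choose $y$ to minimize $W_y(0)$. Put $\kappa_x=W_y(0)/W_x(0)\in(0,1]$ and $U^x=F^x/W_x$. In the identity

$$U^x-\kappa_xU^y=\frac{F^x-F^y}{W_x}+\Big(\frac1{W_x}-\frac{\kappa_x}{W_y}\Big)F^y,$$

the coefficient of $F^y$ vanishes at $0$. Thus $(U^x-\kappa_xU^y)/w$ is admissible, and so is

$$\Phi^x_w=\frac{r(1+\kappa_xw)^2\,U^x_w-\kappa_x(r-w)(1-rw)\,U_w^y}{w}.$$

For $|w|=1$ we have

$$\mathsf E|\Phi^x_w|\le r|1+\kappa_xw|^2+\kappa_x|1-rw|^2=(\kappa_x+r)(1+\kappa_xr),$$

while $\Phi_r^x=(1+\kappa_xr)^2U^x_r$. Let $G^x$ be the product of the last $n-1$ factors of $G$ at $X_1=x$. The induction hypothesis for $\Phi^x$ gives

$$\mathsf E[|F^x_r|\,G^x]\le W_x(r)\,\frac{\kappa_x+r}{1+\kappa_xr}.$$

Consequently $\mathsf E[|F_r|\,G]\le\Psi(r)$, where

$$\Psi(w)=\sum_x\mu(x)\,W_x(w)\,\frac{\kappa_x+w}{1+\kappa_xw}\cdot\frac{1+rz_1(x)/w}{1+rz_1(x)w}.$$

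If $\kappa_x=1$ the first fraction is $1$, and if $rz_1(x)=1$ the second is $1/w$. The only possible singularity of $\Psi$ in the closed disc is therefore a simple pole at $0$. Its residue is $rW_y(0)\,\mathsf E[z_1]=0$, so $\Psi$ is holomorphic.

Both fractions have modulus one on the unit circle. Hence $\Psi(r)\le\max_{|w|=1}\mathsf E|F_w|+\varepsilon$, and (3.1) follows. □

Next we split a one-dimensional density $\tau$ into a part $\rho$ that will be left to chance and a remainder that will be supplied by intervention. A single quantity $h$ bounds the cost of both parts. We write $z_\pm=\max\{\pm z,0\}$.

**Lemma 3.2.** *Let $\tau\ge0$ be a random variable with $\mathsf E[\tau]=1$. There are a number $a\ge0$ and a function $z$ of $\tau$, with $|z|\le1$ and $\mathsf E[z]=0$, such that $\tau=a(1+z)^2$ where $z<1$, and $\tau\ge4a$ where $z=1$. Define*

$$\rho=a\big((1+z)^2-z_+^2\big),\qquad h=\mathsf E\Big[\frac{2\tau z}{1+z}\,\mathbf 1_{\{\tau>0\}}\Big].$$

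*Then $0\le\rho\le\min\{\tau,3\}$ and $\mathsf E[\tau-\rho]\le h\le1$. Moreover, for $0<s\le1$ and every positive $q\ge\mathsf E[\rho]$,*

$$\mathsf E\big[\rho\,((\rho/q)^s-1)\big]\le s(1+s)h. \tag{3.2}$$

*Proof.* Let $p=\text{Prob}\{\tau>0\}$. If $p>1/2$, take the unique $a>0$ for which $z=\min\{\sqrt{\tau/a},2\}-1$ has mean zero. If $p\le1/2$, take $a=0$, with $z=1$ where $\tau>0$ and $z=-p/(1-p)$ elsewhere.

The integrand defining $h$ equals $2az(1+z)+\tau-a(1+z)^2$. Therefore

$$h=2a\,\mathsf E[z^2]+\mathsf E[\tau-a(1+z)^2],$$

and both terms are nonnegative. This gives $\mathsf E[\tau-\rho]\le h$. The bound $h\le1$ follows from $2z/(1+z)\le1$.

Write $\rho=at$, where $t=1+2z+z_-^2\in[0,3]$, and let $\bar t=\mathsf E[t]\ge1$. Since $\rho\le\tau$, we have $a\le\mathsf E[\rho]\le1$, and so $\rho\le3$.

Inequality (3.2) is trivial if $a=0$. Otherwise its left side is at most

$$a\,\bar t^{\,-s}\big(\mathsf E[t^{1+s}]-\bar t^{\,1+s}\big)\le a\,\mathsf E[\varphi(t)],\qquad\varphi(t)=t^{1+s}-1-(1+s)(t-1).$$

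It remains to check that $\varphi(t)\le2s(1+s)z^2$. For $z\ge0$ this holds because $t=1+2z$ and $\varphi''\le s(1+s)$ on $[1,\infty)$. For $z<0$ we have $t=y^2$ with $y=1+z$, and

$$\Big|\frac{d}{dy}\varphi(y^2)\Big|=2(1+s)\,y(1-y^{2s})\le4s(1+s)\,y\log\frac1y\le4s(1+s)(1-y).$$

Integrating from $y$ to $1$ completes the proof. □

Now let $f$ have degree at most $d$ and $\mathsf E|f|=1$. Let $\nu$ be the probability measure with density $|f|$ relative to the law of $X$. Under $\nu$, the $i$-th coordinate has conditional density

$$\tau_i=\frac{\mathsf E[\,|f|\mid X_1,\dots,X_i]}{\mathsf E[\,|f|\mid X_1,\dots,X_{i-1}]},$$

which we take to be $1$ when the denominator vanishes. For each value of the first $i-1$ coordinates, Lemma 3.2 provides $z_i$, $\rho_i$ and $h_i$. The construction in its proof is measurable in these coordinates. Set

$$s=d^{-1/2},\qquad L=14000\,d,\qquad H=\sum_ih_i,\qquad N^*=\#\{i:\tau_i>L\}.$$

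**Lemma 3.3.** *With $\nu$-probability at least $1-e^{-4}-e/100$, we have both $H\le d+33\sqrt d$ and $N^*\le d$.*

*Proof.* Apply Lemma 3.1 to the $z_i$, with $r^2=1/(1+s)$. This gives $\mathsf E_\nu[G]\le e^{sd/2}$. Under $\nu$ we have $z_i>-1$ almost surely, and the reciprocal of the $i$-th factor of $G$ is

$$1-(1-r^2)\frac{z_i}{1+z_i}.$$

Its conditional mean is $1-(1-r^2)h_i/2$. Hence $\mathsf E_\nu[G^{-1}e^{(1-r^2)H/2}]\le1$, and the Cauchy–Schwarz inequality gives

$$\mathsf E_\nu\Big[\exp\Big(\frac{sH}{4(1+s)}\Big)\Big]\le e^{sd/4}.$$

Outside an event of probability $e^{-4}$, it follows that $H\le(1+s)(d+16/s)\le d+33\sqrt d$.

For the second bound let $p_i=\mathsf E_i\mathbf 1_{\{\tau_i>L\}}$. Lemma 3.2 gives $p_i\le h_i/(L-3)$. Apply Lemma 3.1 with $r=1/100$ to the variables that equal $100$ where $\tau_i>L$ and $-100p_i/(1-p_i)$ elsewhere. In the resulting product $G^*$, the $i$-th factor is $100$ where $\tau_i>L$. Elsewhere it is at least $1-200p_i\ge e^{-400p_i}$.

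Thus $G^*\ge100^{N^*}/e$ whenever $H\le34d$. Since $\mathsf E_\nu[G^*]\le100^d$, the event $\{N^*>d,\ H\le34d\}$ has probability at most $e/100$. □

**Theorem 3.4.** *There is an absolute constant $C$ with the following property. If $X_1,\dots,X_n$ are independent and $f$ has degree at most $d$, then some rule with $d$ interventions satisfies*

$$\text{Prob}\{Z\in A_f\}\ge\exp\big(-d-C\sqrt d\,\log(d+1)\big).$$

*Each value chosen by the rule is drawn from a density relative to the law of the corresponding variable.*

*Proof.* We may assume $\mathsf E[f]=0$ and $\mathsf E|f|=1$. Then $\nu(A_f)>1/4$, by (2.2).

*The rule.* Supplying all of $\tau_i-\rho_i$ by intervention could take $d+O(\sqrt d)$ interventions. To stay within $d$, we return some mass to chance. Put $b=71\sqrt d$ and

$$\beta_i=c_i(\tau_i-\rho_i)\mathbf 1_{\{\tau_i\le L\}},$$

where $c_i$ is the largest number in $[0,1]$ such that $\sum_{j\le i}\mathsf E_j\beta_j\le b$. Thus $c_i$ depends only on the first $i-1$ coordinates. Define

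$$B=\sum_i\mathsf E_i\beta_i,\qquad\sigma_i=\rho_i+\beta_i,\qquad\alpha_i=\tau_i-\sigma_i,\qquad q_i=1-\frac d{d+1}\,\mathsf E_i\alpha_i.$$

Then $\alpha_i\ge0$, $\ 0\le\sigma_i\le L$, and $q_i\ge\max\{\mathsf E_i\rho_i,\,1/(d+1)\}$.

At step $i$ the rule evaluates these quantities at $Z_1,\dots,Z_{i-1}$. With probability $q_i$ it accepts $X_i$. Otherwise it draws $Z_i$ from the density $\alpha_i/\mathsf E_i\alpha_i$. After $d$ interventions it always accepts.

*A comparison measure.* Define a probability measure $Q$ on sequences $(x_i,J_i)_{i\le n}$, with $J_i\in\{0,1\}$, as follows. Given the past, the pair $(x_i,1)$ has density $\alpha_i$ and the pair $(x_i,0)$ has density $\sigma_i$. Under $Q$, the vector $x$ has law $\nu$. Put

$$N=\sum_iJ_i,\qquad\Lambda=\sum_{i:\,J_i=0}\log\frac{\sigma_i}{q_i}.$$

Compare $Q$ with the joint law of $Z$ and the indicators of intervention, one factor at a time. On the event $\{N\le d\}$, the latter law is at least $(\frac d{d+1})^de^{-\Lambda}$ times $Q$. Therefore

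$$\text{Prob}\{Z\in A_f\}\ge\mathsf E_Q\big[e^{-1-\Lambda}\,\mathbf 1_{\{x\in A_f,\ N\le d\}}\big]. \tag{3.3}$$

*The number of interventions.* Given the past, $J_i$ has mean $\mathsf E_i\alpha_i\le h_i-\mathsf E_i\beta_i$. As $e^s-1\le s(1+s)$, we obtain $\mathsf E_Q[e^{sN-s(1+s)(H-B)}]\le1$. Outside an event of probability $e^{-4}$,

$$N\le(1+s)(H-B)+4/s. \tag{3.4}$$

Suppose that (3.4) and the conclusions of Lemma 3.3 hold. If $B=b$, then

$$N\le(1+s)(d+33\sqrt d)+4\sqrt d-b\le d.$$

If $B<b$, then every $c_i$ equals $1$. In that case $J_i=1$ forces $\tau_i>L$, so $N\le N^*\le d$.

*The likelihood ratio.* On $[0,L]$, the function $u\mapsto u((u/q_i)^s-1)$ has derivative at most

$$\theta=(1+s)\big(L(d+1)\big)^s-1=O(s\log(d+1)).$$

Here we used that $s\log(L(d+1))$ is bounded by an absolute constant. By (3.2), the conditional mean of the $i$-th factor of $e^{s\Lambda}$ is

$$1+\mathsf E_i\big[\sigma_i((\sigma_i/q_i)^s-1)\big]\le1+s(1+s)h_i+\theta\,\mathsf E_i\beta_i.$$

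Hence, outside an event of probability $e^{-4}$,

$$\Lambda\le(1+s)H+(\theta b+4)/s.$$

When $H\le d+33\sqrt d$, the right side is at most $d+O(\sqrt d\,\log(d+1))$.

All the exceptional events together have probability at most $3e^{-4}+e/100<1/8$. Since $\nu(A_f)>1/4$, the theorem follows from (3.3). □

The next result shows that Theorem 3.4 is sharp, even if the coordinates to be changed are chosen after all of $X$ has been seen. The second example is the classical extremal polynomial from Gaussian quadrature.

**Theorem 3.5.** *For every $d\ge1$ the following statements hold.*

*1). For functions of degree $d$, the probability that $X$ lies within Hamming distance $d-1$ of $\{f\ge\mathsf E[f]\}$ can be arbitrarily small.*

*2). There is a function of degree at most $d$ in fair signs for which $X$ lies within distance $d$ of $\{f\ge\mathsf E[f]\}$ with probability at most $\exp(-d+O(d^{1/3}))$.*

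*Proof.* For 1), take a product of $d$ Bernoulli variables with mean $p$. The probability is at most $dp$.

For 2), let $m=\lceil d/2\rceil$. Let $\mathrm{He}_m$ be the Hermite polynomial of degree $m$ for the standard normal law, and let $\xi$ be its largest zero. The polynomial $P(t)=\mathrm{He}_m(t)^2/(t-\xi)$ has degree at most $d$. It has Gaussian mean zero by orthogonality, and it is negative at all but finitely many $t<\xi$.

Take $f=P(n^{-1/2}\sum_iX_i)$. As $n\to\infty$ we have $\mathsf E[f]\to0$, and changing $d$ signs moves the argument of $P$ by $o(1)$. By the central limit theorem, the upper limit of the probability in question is at most the normal tail at $\xi$. So for large $n$ the probability is at most $e^{-\xi^2/2}$.

The number $\xi$ is the largest eigenvalue of the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt{m-1}$. Its last $j\times j$ block shows that

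$$\xi\ge2\sqrt{m-j+1}\,\cos\frac\pi{j+1}.$$

Taking $j=\lceil m^{1/3}\rceil$ gives $\xi^2/2\ge d-O(d^{1/3})$. □

## 4 Applications

If no single variable can lower $f$ by much, interventions can be traded for a small additive slack.

**Corollary 4.1.** *Let $f$ have degree at most $d$, and suppose that $f\ge\mathsf E_if-1$ for every $i$. Then*

$$\text{Prob}\{f(X)<\mathsf E[f]+d+1\}\ge\frac1{d+1}\exp\big(-d-C\sqrt d\,\log(d+1)\big).$$

For a sum of nonnegative variables with means at most $1$ the hypothesis is automatic, as in Feige's setting.

*Proof.* Apply Theorem 3.4 to $-f$. It gives a rule for which $f(Z)\le\mathsf E[f]$ with the probability stated there. Condition on $Z$ and on the set $S$ of interventions. The variables $X_i$ with $i\in S$ were never observed, so they are still independent with their original laws.

Restore these variables one at a time. If restoring coordinate $i$ changes $x$ to $x'$, then

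$$f(x')-f(x)\le f(x')-\mathsf E_if(x')+1.$$

The right side is nonnegative and has conditional mean $1$. Hence $f(X)-f(Z)$ is bounded by a nonnegative variable with conditional mean at most $d$. By Markov's inequality, it is less than $d+1$ with conditional probability at least $1/(d+1)$. □

Theorem 2.3 has the following dual form.

**Corollary 4.2.** *Suppose that each $X_i$ takes finitely many values. Let $R$ be a set such that, almost surely,*

$$\text{Prob}\{X\notin R\mid X_S\}\le\frac1{128\cdot1620^d}\qquad\text{for all }|S|\le d.$$

*Then some distribution supported on $R$ has the same marginals as $X$ on every set of at most $d$ coordinates.*

*Proof.* Otherwise, the separating hyperplane theorem gives a function $f$ of degree at most $d$ with $f<\mathsf E[f]$ on $R$. Then $A_f$ is disjoint from $R$, contrary to Theorem 2.3. □

We now turn to $k$-cuts. Consider a finite simple graph with edge weights $w_e\ge0$, and give its vertices independent uniform colors $X_v\in\{1,\dots,k\}$. Let $I_e$ indicate that the two ends of $e$ have the same color. The cut weight and the uncut weight are

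$$W=\sum_ew_e(1-I_e),\qquad M=\sum_ew_eI_e.$$

Thus $\gamma_k$ is the infimum of $\text{Prob}\{W\ge\mathsf E[W]\}$ over all weighted graphs. Here the symmetry of the colors and the signs of the weights make it unnecessary to fix any variable.

**Lemma 4.3.** *For every $k\ge2$ and all nonnegative weights, $\text{Prob}\{X\in A_W\}\ge1/(256\cdot1620^2)$.*

*Proof.* We may assume that $f=W-\mathsf E[W]$ has $\mathsf E|f|=1$. Its Hoeffding components are $f_e=w_e(1/k-I_e)$. Put $g=\mathbf 1_{A_W}$ and $q=\mathsf E[g]$.

The function $g$ is invariant under permutations of the colors. Hence $\mathsf E[g\mid X_v]=q$, and $\mathsf E[g\mid X_u,X_v]$ depends only on whether $X_u=X_v$. On $\{X_u\ne X_v\}$ it is at most $q/(1-1/k)\le2q$.

Let $\mathcal F$ consist of the empty set, the singletons, and the edges $e$ with $\mathsf E[g\mid I_e=1]\le q$. Every other edge satisfies

$$\mathsf E[f_eg]=\frac{w_e}k\big(q-\mathsf E[g\mid I_e=1]\big)\le0.$$

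By (2.2) and Lemma 2.2 with $\delta=2q$,

$$\frac14<\mathsf E[fg]\le\sum_{e\in\mathcal F}\mathsf E|f_eg_e|\le(16\cdot1620^2\,q)^{1/2}.\qquad\square$$

The next lemma is proved in the appendix.

**Lemma 4.4.** *Let $M'=\sum_ew_eI_e'$, where the $I_e'$ are independent Bernoulli variables with mean $1/k$. As $k\to\infty$,*

$$\sup_t\big|\text{Prob}\{M\le t\}-\text{Prob}\{M'\le t\}\big|\to0,$$

*uniformly over all graphs and all nonnegative weights.*

**Theorem 4.5.** *We have $\gamma_k>10^{-9}$ for every $k\ge2$, and $\gamma_k\to1/e$ as $k\to\infty$.*

*Proof.* The first statement follows from Lemma 4.3.

For $k-1$ disjoint edges of equal weight, $W\ge\mathsf E[W]$ holds only if every edge is cut. Hence $\gamma_k\le(1-1/k)^{k-1}$, which tends to $1/e$.

For the lower bound, let $e_1$ be a heaviest edge, and scale the weights so that $w_{e_1}=k$. The summands of $S=\sum_{e\ne e_1}w_eI_e'$ have means at most $1$, and $\mathsf E[M']=\mathsf E[S]+1$. By (1.5),

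$$\text{Prob}\{M'\le\mathsf E[M']\}\ge\text{Prob}\{I'_{e_1}=0\}\cdot\text{Prob}\{S<\mathsf E[S]+1\}\ge\frac{1-1/k}{e}.$$

Since $\mathsf E[M]=\mathsf E[M']$, Lemma 4.4 gives $\gamma_k\ge1/e-o(1)$. □

## References

[1] N. Alon, G. Gutin and M. Krivelevich. Algorithms with Large Domination Ratio. *Journal of Algorithms* 50, pp. 118–131, 2004.

[2] P. Austrin and J. Håstad. Randomly Supported Independence and Resistance. *SIAM Journal on Computing* 40, pp. 1–27, 2011.

[3] B. Berger. The Fourth Moment Method. *SIAM Journal on Computing* 26, pp. 1188–1207, 1997.

[4] B.B. Bhattacharya, P. Diaconis and S. Mukherjee. Universal Limit Theorems in Graph Coloring Problems with Connections to Extremal Combinatorics. *Annals of Applied Probability* 27, pp. 337–394, 2017.

[5] A. Bonami. Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Annales de l'Institut Fourier* 20, pp. 335–402, 1970.

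[6] J. Bourgain. Walsh Subspaces of $L^p$-Product Spaces. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1979–1980.

[7] A. Eskenazis and P. Ivanisvili. Polynomial Inequalities on the Hamming Cube. *Probability Theory and Related Fields* 178, pp. 235–287, 2020.

[8] U. Feige. On Sums of Independent Random Variables with Unbounded Variance and Estimating the Average Degree in a Graph. *SIAM Journal on Computing* 35, pp. 964–984, 2006.

[9] E. Friedgut. Hypergraphs, Entropy, and Inequalities. *American Mathematical Monthly* 111, pp. 749–760, 2004.

[10] W. Fu, Y. Han, G. Wang, J. Yan, P. Zhang and Z. Zhou. Sharp Small-Deviation Inequalities for Sums of Independent Nonnegative Random Variables. arXiv:2607.23980, 2026.

[11] S. He, J. Zhang and S. Zhang. Bounding Probability of Small Deviation: A Fourth Moment Approach. *Mathematics of Operations Research* 35, pp. 208–232, 2010.

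[12] J. Jacod and A.N. Shiryaev. *Limit Theorems for Stochastic Processes*. Springer, second edition, 2003.

[13] P. Keevash, N. Lifshitz, E. Long and D. Minzer. Hypercontractivity for Global Functions and Sharp Thresholds. *Journal of the American Mathematical Society* 37, pp. 245–279, 2024.

[14] D. Lichtenstein, N. Linial and M. Saks. Some Extremal Problems Arising from Discrete Control Processes. *Combinatorica* 9, pp. 269–287, 1989.

[15] Z. Ling. On Samuels' Conjecture. arXiv:2608.18392, 2026.

[16] Z. Nie and J. Wei. On Feige's Conjecture. arXiv:2607.24528, 2026.

[17] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[18] M. Rzeszut and M. Wojciechowski. Hoeffding Decomposition in $H^1$ Spaces. arXiv:1906.01405, 2019.

[19] M. Veraar. A Note on Optimal Probability Lower Bounds for Centered Random Variables. arXiv:0803.0727, 2008.

## A Proof of Lemma 4.4

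Take any sequence of weighted graphs with $k\to\infty$, and delete the edges of weight zero. Fix an integer $L\ge1$ and $0<\varepsilon<1$. We show that, along a subsequence, the distance in the lemma is at most $C(\varepsilon+L^{-1/2})+o(1)$, with $C$ absolute. Since the sequence is arbitrary, this suffices.

Put $p=1/k$. Call the $Lk$ heaviest edges *heavy*, or all edges if there are fewer, and call the others *light*. Let $w_*$ be the least weight of a heavy edge, and let $\sigma^2=p\sum_{e\text{ light}}w_e^2$. Scale so that $\max\{w_*,\sigma\}=1$. Define

$$\Xi=\{e\text{ heavy}:I_e=1\},\qquad Y=\sum_{e\text{ light}}w_e(I_e-p),$$

and define $\Xi'$ and $Y'$ from the $I'_e$ in the same way. Then $\Xi'$ and $Y'$ are independent, $\mathsf E|\Xi'|\le L$, and $\mathsf E[e^{\pm Y'}]\le e$. Below, $F$ and $F'$ range over sets of heavy edges.

**Step 1: joint moments.** For fixed $j$ and $\ell$ we claim that

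$$\sum_{|F|=j}\Big|\mathsf E\big[\mathbf 1_{\{F\subseteq\Xi\}}Y^\ell\big]-\mathsf E\big[\mathbf 1_{\{F\subseteq\Xi'\}}Y'^{\,\ell}\big]\Big|=O(k^{-1/2}). \tag{A.1}$$

Expand the powers. Each term corresponds to a multigraph $\Gamma$ made of $F$ and $\ell$ light edges, possibly repeated. Cycles and bridges will refer to its underlying simple graph.

The indicator of a bridge is independent of the other indicators in $\Gamma$, as one sees by cyclically shifting the colors on one side of it. Hence the two models agree when $\Gamma$ is a forest. Both give zero when some light edge of multiplicity one is a bridge. We discard the terms of these two kinds.

Suppose that $\Gamma$ has $v$ vertices and $c$ components. Keeping only the factors on a spanning forest shows that, apart from the weights, each expectation is at most $(2p)^{v-c}$ in absolute value. There are boundedly many shapes of $\Gamma$, and each remaining shape contains a cycle. It therefore suffices to bound, for each connected shape on $v$ vertices, the sum over its copies of the product of the light weights. We show that this sum is $O(k^{v-1})$ for a tree and $O(k^{v-3/2})$ otherwise.

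In a tree, every edge is heavy or has multiplicity at least two. There are at most $Lk$ heavy edges, the light weights are at most $1$, and their squares sum to at most $k$. This gives $O(k^{v-1})$.

For a shape with a cycle we use the generalized Hölder inequality [9]. It states that if $u_e\ge0$, and the numbers $\lambda_e\ge0$ sum to at least $1$ at each vertex, then

$$\sum_{x}\ \prod_{e=ab}u_e(x_a,x_b)^{\lambda_e}\le\prod_e\Big(\sum_{y,y'}u_e(y,y')\Big)^{\lambda_e}.$$

Here $x$ ranges over maps from the vertices of the shape to those of the graph, and parallel edges are counted separately. For a heavy edge of the shape, let $u_e$ be the indicator of the heavy edges of the graph. For a light edge, let $u_e$ be the squared weight on light edges and zero elsewhere. Each $u_e$ has sum $O(k)$. The product on the left dominates the product of the light weights as long as $\lambda_e\le1/2$ on light edges.

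Choose a cycle, of length $g\ge3$, and request $1/2$ on one copy of each of its edges. Every other vertex lies on a heavy edge or on at least two copies of light edges. Request $1$ on the former, or $1/2$ on each of two of the latter. Let $\lambda_e$ be the largest request made on $e$, or zero if there is none. Then $\sum_e\lambda_e\le g/2+v-g\le v-3/2$. This proves (A.1).

**Step 2: conditional laws.** For $|F|=j<J$, the Bonferroni inequalities give

$$\Big|\mathbf 1_{\{\Xi=F\}}-\sum_{F'\supseteq F,\ |F'|<J}(-1)^{|F'|-j}\,\mathbf 1_{\{F'\subseteq\Xi\}}\Big|\le\sum_{F'\supseteq F,\ |F'|=J}\mathbf 1_{\{F'\subseteq\Xi\}}.$$

Multiply by $|Y|^\ell\le1+Y^{2\ell}$, take expectations, and sum over $F$. By (A.1), the total error is at most

$$\binom Jj\frac{L^J}{J!}\,\mathsf E[1+Y'^{\,2\ell}]+o(1).$$

The same bound holds in the independent model. Letting first $k$ and then $J$ tend to infinity, and using (A.1) again, we obtain

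$$\sum_{|F|=j}\Big|\mathsf E\big[\mathbf 1_{\{\Xi=F\}}Y^\ell\big]-\text{Prob}\{\Xi'=F\}\,\mathsf E[Y'^{\,\ell}]\Big|\to0. \tag{A.2}$$

Since $|\Xi'|$ is tight, the case $\ell=0$ shows that the total variation distance between $\Xi$ and $\Xi'$ tends to zero. This finishes the proof when there are no light edges. From now on there are exactly $Lk$ heavy edges.

Pass to a subsequence along which $Y'$ converges in law. By the bound on $\mathsf E[e^{\pm Y'}]$, its moments converge, and they determine the limit. By (A.2), Markov's inequality and a diagonal choice, there are families $\mathcal G_k$ with $\text{Prob}\{\Xi'\in\mathcal G_k\}\to1$ and the following property. Uniformly in $F\in\mathcal G_k$, the ratio $\text{Prob}\{\Xi=F\}/\text{Prob}\{\Xi'=F\}$ tends to $1$, and each moment of $Y$ given $\Xi=F$ tends to the corresponding moment of the limit.

By the method of moments, the Lévy distance between this conditional law and the law of $Y'$ tends to zero, uniformly in $F\in\mathcal G_k$. Now $M=\sum_{e\in\Xi}w_e+Y+p\sum_{e\text{ light}}w_e$, and similarly for $M'$. Therefore, uniformly in $t$,

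$$\text{Prob}\{M'\le t-\varepsilon\}-o(1)\le\text{Prob}\{M\le t\}\le\text{Prob}\{M'\le t+\varepsilon\}+o(1). \tag{A.3}$$

**Step 3: short intervals.** It remains to bound the probability that $M'$ lies in a given interval of length $\varepsilon$.

Suppose first that $w_*>\varepsilon$, and condition on $Y'$. The values of $\Xi'$ that put $M'$ in the interval form an antichain. By the LYM inequality, its probability is at most the largest point mass of the binomial law with parameters $Lk$ and $1/k$. This is $O(L^{-1/2})$.

Suppose instead that $w_*\le\varepsilon$. Then $\sigma=1$, so $Y'$ has variance at least $1/2$, and its summands are bounded by $\varepsilon$. Conditioning on $\Xi'$ and applying the Berry–Esseen theorem gives the bound $O(\varepsilon)$.

The constants in both cases are absolute. Together with (A.3), this proves the lemma. □
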